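# Dynamic Search-Optimality from Decks of Cards

Claude

*Autonomous unpublished manuscript*

## Abstract

It is unknown whether an online binary search tree can stay within a constant factor of the best offline one. Blum, Chawla and Kalai proved that it can, with ratio 14, if its own rotations are free. Their proof puts the offline algorithm in a normal form and then encodes the subtrees that it rearranges.

In this paper we give a proof that needs neither step. Every node receives a random deck of cards, and one exchange argument shows that the decks are consistent with at most one access sequence of each length. The theorem follows, with ratio 4 and no additive term. The bound on the number of sequences of offline cost $k$ improves from $2^{12k}$ to $2^{4k}$.

## 1 Introduction

Sleator and Tarjan conjectured that splay trees are *dynamically optimal*, that is, within a constant factor of the best offline search tree algorithm on every access sequence [ST85]. No online algorithm is known to have this property. Tango trees achieve a ratio of $O(\log\log n)$ [DHIP07], and splay trees were recently shown to do almost as well [CHH+26].

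An online tree must both predict which keys will be wanted and pay to bring them near the root. Blum, Chawla and Kalai [BCK02] showed that prediction is not the obstacle. They gave an online algorithm whose *search* cost is at most 14 times the optimal offline *total* cost, a property they call *dynamic search-optimality*. We prove their theorem (Corollary 4.2 of [BCK02]) in the same model, in the following form.

**THEOREM 1.1.** *There is a deterministic online search tree algorithm whose search cost on every access sequence is at most 4 times the optimal offline cost, where the offline algorithm pays for its searches and pays 1 for each rotation, anywhere in the tree.*

The difficulty lies in the word "anywhere". One would like to describe a cheap execution with few bits, but naming a rotation takes about $\log n$ of them. The proof in [BCK02] has five steps:

1. Make the offline algorithm bring each accessed key to the root.
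2. Following Lucas [Luc88], postpone rotations so that those made before each access form a connected subtree containing the root.
3. Encode the old and new shapes of this subtree, and so count the sequences of each cost.
4. Mix over all costs to obtain a distribution on sequences.
5. Turn the predictions of this distribution into search trees.

The later encodings that we know of, such as [CGK+15, Appendix F], start from a model in which only a subtree containing the root is rearranged. The same restriction underlies the obvious encoding of an execution as a string of pointer moves and rotations. To give Theorem 1.1, even with a larger constant, these encodings still need the reduction of step 2. Levy and Tarjan write that reduction out in detail [LT19, Appendix B.1].

We replace steps 1–4 by a single lemma, which applies to arbitrary executions. The idea is to record each operation *at the nodes where it happens*. A rotation then needs no address, and the lemma shows that it needs no time stamp either. So we can guess the records at random, independently at each node, and lose only a constant factor in probability per unit of offline cost.

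Several ingredients are borrowed. Step 5 is kept from [BCK02], and rests on the bisection rule for nearly optimal search trees [Meh75]. That rotations in separate parts of a tree commute is also the fact behind Lucas's normal form. Placing a stack of random instructions at each site is a device of Diaconis and Fulton [DF91], and our exchange argument is of the kind used for chip-firing and abelian networks [BLS91, BL16]. What appears to be new is the use of such stacks for search trees.

The other headline result of [BCK02] is an efficient list update algorithm with ratio $1+\epsilon$ against the best static list. For completeness, Section 2 gives a short proof of it by known methods. Section 3, which is independent of Section 2, contains the whole proof of Theorem 1.1.

## 2 Strong Static Optimality for List Update

Accessing an element of an $n$-element list costs the number of elements ahead of it. The accessed element may then be moved forward for free, and other adjacent transpositions cost 1. Algorithm B of [BCK02], with its parameter rescaled, proceeds as follows:

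1. Give each element $x$ a counter $c_x$, initially uniform in $[0,2/\epsilon]$, independently. Sort the list by decreasing counter.
2. After an access to $x$, add 1 to $c_x$ and move $x$ forward to restore the order.

The analysis below is the perturbed-leader argument of Kalai and Vempala [KV05], applied to one pair of elements at a time.

**THEOREM 2.1.** *On any fixed sequence for which the best static list has cost $L$, this algorithm has expected cost at most $(1+\epsilon)L+n(n-1)(1+1/\epsilon)$.*

*Proof.* Ties have probability zero. Charge the pair $\{x,y\}$ one unit whenever its rear element is accessed. Suppose that $y$ is accessed $f$ times and $x$ at least $f$ times. Then every static list is charged at least $f$ for this pair.

Each charge to the algorithm either raises $\min(c_x,c_y)$ by 1 or swaps the pair. The first happens at most $f+2/\epsilon$ times. A given access to $y$ causes a swap with probability at most $\epsilon/2$, because, given $c_y$, the initial value of $c_x$ must lie in a particular unit interval. Swaps alternate in direction, so their expected number is at most $\epsilon f+1$. Allowing one transposition for the initial sort, the pair costs at most $(1+\epsilon)f+2+2/\epsilon$ in expectation. Now sum over pairs. ∎

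If each access costs one unit more (the full cost model), both costs grow by the same amount and the bound still holds.

## 3 Search trees

The keys are $1,\ldots,n$, we identify nodes with keys, and the root has depth 1. An *operation* is either an access, which costs the depth of the key, or a rotation of any edge, which costs 1. An *execution* is a finite sequence of operations, and it *serves* the sequence of keys that it accesses.

Fix an initial tree $T_0$, and let $OPT(\sigma)$ be the least cost of an execution from $T_0$ that serves $\sigma$. The online algorithm picks a tree before each access, knowing only the earlier accesses. Its *search cost* is the sum of the depths of the accessed keys.

### 3.1 Structural preliminaries

Every operation *touches* certain nodes, and *calls for* one card at each of them.

- An access touches the nodes on its search path. At each it calls for **left**, **right** or **stop**, according to what the search does there.
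- A rotation touches the two ends of its edge. At each it calls for the card that names this edge: **rot-parent** at the lower end, and **rot-left** or **rot-right** at the upper end, according to whether the lower end is the left or the right child.

**OBSERVATION 3.1.** *Two operations on a tree that touch disjoint sets of nodes commute. That is, each can be performed after the other, calling for the same cards at the same nodes, and both orders give the same tree.*

*Proof.* Label each node $v$ with the set $I(v)$ of keys in its subtree. Then $v$ is the root exactly when $I(v)$ contains all keys, and $u$ is the left (right) child of $v$ exactly when $I(u)$ is the set of keys of $I(v)$ smaller (larger) than $v$. An access changes no label. Rotating $u$ above $v$ gives $u$ the old label $I(v)$, gives $v$ the keys of that label on $v$'s side of $u$, and changes no other label. So an operation reads and writes only the labels of the nodes that it touches. ∎

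Now give each node an infinite deck of cards, which stays with its key during rotations. An operation is *legal* if at every node it touches, the card it calls for is on top of the deck. Performing the operation discards these cards. An execution is legal if each of its operations is legal in turn.

**LEMMA 3.1.** *From a given tree with given decks, any two legal executions with the same number of accesses serve the same sequence.*

*Proof.* Call the executions $E$ and $F$. We use induction on their total length, over all trees and decks. If they make no access, there is nothing to prove.

Suppose both begin with an access. The two searches start at the root and follow the same top cards, so they are the same access. Perform it, and apply induction to what remains of $E$ and $F$.

Otherwise we may assume that $E$ begins with the rotation $\rho$ of an edge $uv$. The top cards of $u$ and $v$ both name this edge, so $\rho$ is the only legal operation that touches $u$ or $v$. By Observation 3.1, this remains true for as long as neither node is touched. Hence the first operation of $F$ that touches $u$ or $v$, if there is one, is $\rho$. Let $F'$ be $F$ with that operation deleted, or $F$ itself if there is none.

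The rotation $\rho$ commutes with all the operations of $F$ before the deleted one (with all of $F$, if none was deleted), and it uses different decks from them. So $\rho$ followed by $F'$ is legal. Perform $\rho$, and apply induction to the rest of $E$ and to $F'$, which serves the same sequence as $F$. ∎

### 3.2 Dynamic Search Optimality

Choose all the cards independently, with these probabilities:

| left | right | stop | rot-parent | rot-left | rot-right |
|:-:|:-:|:-:|:-:|:-:|:-:|
| 1/16 | 1/16 | 1/8 | 1/4 | 1/4 | 1/4 |

Let $p(\sigma)$ be the probability that some legal execution from $T_0$ serves $\sigma$. Having seen the accesses $\tau$, the online algorithm builds its next tree as follows:

1. Give each key $x$ the weight $p(\tau x)$.
2. Take a weighted median as the root, so that each side has at most half of the total weight. Build the two subtrees in the same way.

*Proof of Theorem 1.1.* Let $\sigma$ have length $m$, and let $C$ be the algorithm's search cost on $\sigma$. We bound $p(\sigma)$ from both sides.

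A fixed execution is legal exactly when each deck begins with the cards that the execution calls for at that node. The cards of a rotation have probability $1/16$ together, and those of an access at depth $d$ have probability $2\cdot 16^{-d}$. Taking an optimal execution for $\sigma$, we get
$$p(\sigma)\ \ge\ 2^{\,m-4\,OPT(\sigma)}. \tag{1}$$

For any $\tau$, the $n$ events "some legal execution serves $\tau x$" are disjoint by Lemma 3.1. Each implies that some legal execution serves $\tau$, since a prefix of a legal execution is legal. So the weights in step 1 sum to at most $p(\tau)$. The weight of a subtree at least halves with each step down, so a key $x$ placed at depth $d$ satisfies $p(\tau x)\le 2^{1-d}p(\tau)$. The empty sequence has $p=1$, and multiplying over the $m$ accesses of $\sigma$ gives
$$p(\sigma)\ \le\ 2^{\,m-C}. \tag{2}$$

Comparing (1) and (2), we obtain $C\le 4\,OPT(\sigma)$. ∎

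The proof does not count access sequences, but the count (Theorem 4.1 of [BCK02]) follows with a better exponent.

**COROLLARY 3.1.** *For every $n$ and every integer $k\ge0$, at most $2^{4k}$ access sequences $\sigma$ have $OPT(\sigma)\le k$.*

*Proof.* By Lemma 3.1, the values $p(\sigma)$ over all sequences of length $m$ sum to at most 1. By (1), at most $2^{4k-m}$ of these sequences have $OPT(\sigma)\le k$, and none does if $m>k$. Including the empty sequence, the total is at most $1+\sum_{m=1}^{k}2^{4k-m}\le 2^{4k}$. ∎

The particular card probabilities matter only for the constant. If all six cards are equally likely, the same proof gives a ratio below 6.

To compute the weights exactly, admit in the definition of $p$ only executions with at most $2n$ consecutive rotations. This class is closed under taking prefixes. It contains every optimal execution, because any tree can be turned into the right-going path by at most $n-1$ rotations, and rotations are reversible. The proof is therefore unchanged. Now $p(\sigma)$ depends only on the top $O(nm)$ cards of each deck, and can be found by enumeration. As in [BCK02], the running time is exponential.

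## 4 Conclusions and open problems

Dynamic search-optimality comes down to one fact: the separate histories of the nodes determine the access sequence. This fact holds for all executions, so no normal form is needed, and the ratio drops from 14 to 4.

We do not know the best possible ratio. Two questions raised in [BCK02] are also left open by our argument. Can a constant ratio be obtained in polynomial time? It would suffice to approximate the weights $p(\tau x)$ within a constant factor. And can a constant ratio be obtained when the online algorithm pays for its rotations?

## References

[BCK02] A. Blum, S. Chawla, and A. Kalai. Static optimality and dynamic search-optimality in lists and trees. In *Proc. 13th ACM-SIAM Symposium on Discrete Algorithms*, 2002. Journal version: *Algorithmica*, 36(3):249–260, 2003. We use the numbering of the conference version.

[BL16] B. Bond and L. Levine. Abelian networks I. Foundations and examples. *SIAM Journal on Discrete Mathematics*, 30:856–874, 2016. arXiv:1309.3445.

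[BLS91] A. Björner, L. Lovász, and P. Shor. Chip-firing games on graphs. *European Journal of Combinatorics*, 12:283–291, 1991.

[CGK+15] P. Chalermsook, M. Goswami, L. Kozma, K. Mehlhorn, and T. Saranurak. Pattern-avoiding access in binary search trees. In *Proc. 56th Symposium on Foundations of Computer Science*, 2015. arXiv:1507.06953.

[CHH+26] P. Chmel, B. Haeupler, R. Hladík, M. Koucký, A. Roeyskoe, V. Rozhoň, O. Sladký, and R. E. Tarjan. Splay trees are almost dynamically optimal. arXiv:2607.18498, 2026.

[DF91] P. Diaconis and W. Fulton. A growth model, a game, an algebra, Lagrange inversion, and characteristic classes. *Rend. Sem. Mat. Univ. Politec. Torino*, 49:95–119, 1991.

[DHIP07] E. D. Demaine, D. Harmon, J. Iacono, and M. Pătraşcu. Dynamic optimality—almost. *SIAM Journal on Computing*, 37:240–251, 2007.

[KV05] A. Kalai and S. Vempala. Efficient algorithms for online decision problems. *Journal of Computer and System Sciences*, 71:291–307, 2005.

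[LT19] C. C. Levy and R. E. Tarjan. New paths from splay to dynamic optimality. arXiv:1907.06310, 2019. Also circulated as "A foundation for proving Splay is dynamically optimal".

[Luc88] J. M. Lucas. Canonical forms for competitive binary search tree algorithms. Technical Report DCS-TR-250, Rutgers University, 1988.

[Meh75] K. Mehlhorn. Nearly optimal binary search trees. *Acta Informatica*, 5:287–295, 1975.

[ST85] D. D. Sleator and R. E. Tarjan. Self-adjusting binary search trees. *Journal of the ACM*, 32:652–686, 1985.
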